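\documentclass{article}

\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Csym}{C_{\mathrm{sym}}}
\newcommand{\muniv}{M_{\mathrm{univ}}}
\newcommand{\mind}{M_{\mathrm{ind}}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}

\title{Embedding Dimension Lower Bounds for Deep Sets and\\
Janossy Pooling by Counting Monomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Networks for point clouds often achieve permutation invariance by summing features of $k$-tuples of points. This is $k$-ary Janossy pooling, and the case $k=1$ is Deep Sets. Syed, Nambiar and Siegel proved that universality on $n$ points in $\R^d$ requires an embedding dimension of order at least $(d(n-k))^{1/k}$. We give a half-page proof of their theorem, with exactly their bound. The target is the function that reads an address from the first $k$ points and returns the coordinate stored at that address, and the bound follows by counting monomials. With a longer address, the same proof gives a lower bound of order $nd/(\log nd)^{k-1}$ whenever $n\ge 2\lceil\log_2 nd\rceil$. This is optimal up to the logarithmic factor.
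\end{abstract}

\section{Introduction}

The points of a point cloud come in no particular order, and a model for such data should ignore the order in which they are listed. A common way to arrange this is to sum learned features. For $n$ points in $K=[0,1]^d$, the $k$-ary Janossy pooling architecture \cite{murphy} computes
\begin{equation}\label{eq:janossy}
    f(\bx_1,\ldots,\bx_n)
    =\rho\Bigg(\sum_{1\le i_1,\ldots,i_k\le n}\phi(\bx_{i_1},\ldots,\bx_{i_k})\Bigg),
\end{equation}
with a continuous encoder $\phi:K^k\to\R^M$ and a continuous decoder $\rho:\R^M\to\R$. Taking $k=1$ gives Deep Sets \cite{zaheer}. The decoder sees only $M$ numbers, so one asks how small $M$ can be before some invariant function is out of reach. Both $\phi$ and $\rho$ may depend on the target and on the desired accuracy.

\begin{definition}
Let $\Csym(K^n)$ be the space of continuous permutation-invariant functions $K^n\to\R$, with the uniform norm. Then $\muniv(d,n,k)$ is the least $M$ for which the functions \eqref{eq:janossy} are dense in $\Csym(K^n)$.
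\end{definition}

Wagstaff et al.\ \cite{wagstaff} showed that $\muniv(1,n,1)=n$ and raised the question for larger $k$. The embeddings of Dym and Gortler \cite{dym} give $\muniv\le 2nd+1$ in general. Syed, Nambiar and Siegel \cite{sns} obtained the first lower bounds that grow with $d$, and the first non-trivial ones for $k>1$. Table~\ref{tab:bounds} collects these results.

\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{llll}
\toprule
Work & Setting & Upper bound & Lower bound\\
\midrule
Wagstaff et al.\ \cite{wagstaff} & $d=1$, $k=1$ & $n$ & $n$\\
Dym--Gortler \cite{dym} & $k=1$ & $2nd+1$ & --\\
Syed et al.\ \cite{sns}, \textbf{reproved here} & $k=1$ & -- & $d(n-1)$\\
Syed et al.\ \cite{sns}, \textbf{reproved here} & $k<n$ & -- & $\gtrsim_k (d(n-k))^{1/k}$\\
\textbf{This paper} & $n\ge2\lceil\log_2 nd\rceil$ & -- & $\gtrsim_k nd/(\log nd)^{k-1}$\\
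\bottomrule
\end{tabular}
\caption{Bounds on $\muniv(d,n,k)$. An upper bound for $k=1$ holds for every $k$.}
\label{tab:bounds}
\end{table}

The only earlier proof of the main theorem of \cite{sns} that we know is the original one. It covers a sphere by antipodal-free regions, labels the regions by grid points, and assembles two obstruction sets, whose distance functions define the target. It then proves a finite-difference identity by induction on $k$, and uses the identity to carry a Borsuk--Ulam collision from the axes of the grid to the whole grid.

\subsection{Our Contributions}

\begin{enumerate}
    \item We reprove the main theorem of \cite{sns} at full strength (Theorem~\ref{thm:main}). The target ``return the $j$-th coordinate when given the $j$-th address'' removes the need for the covering and the obstruction sets. A count of monomials replaces the induction and the passage from the axes to the grid. The remaining topology is one classical fact about the cube (Lemma~\ref{lem:faces}). It follows in three lines from the Borsuk--Ulam theorem, and it can also be proved by calculus alone.

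    \item Nothing in this proof requires the address to have exactly $k$ points. Using about $\log_2 nd$ points gives
    \[
        \muniv(d,n,k)\gtrsim_k \frac{nd}{(\log nd)^{k-1}}
        \qquad\text{for } n\ge2\lceil\log_2 nd\rceil
    \]
    (Corollary~\ref{cor:linear}). For fixed $d$ and $k$, the exponent of $n$ is therefore $1$. It was previously known to lie between $1/k$ and $1$.
\end{enumerate}

Several ingredients are borrowed. From \cite{sns} we keep the indexed class and the reduction to it, the division of the input into two blocks, the grid in the first block, and the use of Borsuk--Ulam in the second. Our monomials are as numerous as the points of their axis set and play the same role. The strategy of forcing a latent collision appears in \cite{wagstaff}.

The target is a continuous version of the addressing, or index, function of complexity theory. Splitting an address into $k$ parts is the standard source of bounds with exponent $1/k$ for simultaneous communication protocols \cite{bgkl,prs}. Our argument is an analogue of those bounds, with dimensions in place of bits. Communication arguments have also been applied to finite-precision sequence models \cite{bhattamishra} and set models \cite{bhattacharyya}. Counting monomials on a grid is a routine step of the polynomial method.

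\section{Bounds with large output dimension}

As observed in \cite{sns}, lower bounds are easy when the network has many outputs. The following lemma shows that a continuous encoder of dimension less than $N$ does not allow all $N$ coordinates of $\bz\in[0,1]^N$ to be recovered with error below $1/2$. It is classical, and its proof is the usual lower bound argument for continuous nonlinear widths \cite{dhm}. We use the Borsuk--Ulam theorem \cite{matousek} in this form: if $r<N$, then every continuous map $S^{N-1}\to\R^r$ takes equal values at some pair $\bu,-\bu$.

\begin{lemma}[Opposite faces collide]\label{lem:faces}
Let $E$ be a continuous map from $[0,1]^N$ to a real vector space of dimension less than $N$. Then there are points $\bz,\bz'\in[0,1]^N$ and an index $j$ with
\[
    E(\bz)=E(\bz')\qquad\text{and}\qquad |z_j-z'_j|=1.
\]
\end{lemma}

\begin{proof}
For $\bu\in S^{N-1}$ put $\bz(\bu)=\frac12(\mathbf 1+\bu/\|\bu\|_\infty)\in[0,1]^N$. By Borsuk--Ulam, $E(\bz(\bu))=E(\bz(-\bu))$ for some $\bu$. The difference $\bz(\bu)-\bz(-\bu)=\bu/\|\bu\|_\infty$ has a coordinate equal to $\pm1$.
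\end{proof}

A scalar network evaluated at $N$ different addresses has, in effect, $N$ outputs. This is how the lemma will be applied.

\section{Reduction to indexed Janossy pooling}

The main theorem of \cite{sns} concerns a larger class, in which every tuple of indices has its own encoder.

\begin{definition}[Indexed class \cite{sns}]
An indexed $k$-Janossy latent map is a map $\Phi:K^n\to\R^M$ given by
\begin{equation}\label{eq:indexed}
    \Phi(\bx_1,\ldots,\bx_n)
    =\sum_{1\le i_1,\ldots,i_k\le n}\phi_{i_1,\ldots,i_k}(\bx_{i_1},\ldots,\bx_{i_k})
\end{equation}
with continuous $\phi_{i_1,\ldots,i_k}:K^k\to\R^M$. The least $M$ for which the functions $\rho\circ\Phi$, with $\rho:\R^M\to\R$ continuous, are dense in $C(K^n)$ is written $\mind(d,n,k)$.
\end{definition}

The next lemma is needed only for the corollaries. The statement and the idea of using disjoint cubes are from \cite{sns}.

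\begin{lemma}[Reduction]\label{lem:reduction}
$\muniv(d,n,k)\ge\mind(d,n,k)$.
\end{lemma}

\begin{proof}
Take affine bijections $T_1,\ldots,T_n$ from $K$ onto disjoint closed cubes in $K$. Let $\tau_j:K\to\R^d$ be continuous, equal to $T_j^{-1}$ on the $j$-th cube, and zero on the other cubes. Given $g\in C(K^n)$, extend it to $(\R^d)^n$ by clamping each coordinate to $[0,1]$, and set
\[
    f(\bx_1,\ldots,\bx_n)=g\Big(\sum_i\tau_1(\bx_i),\ldots,\sum_i\tau_n(\bx_i)\Big).
\]
Then $f\in\Csym(K^n)$ and $f(T_1\bt_1,\ldots,T_n\bt_n)=g(\bt_1,\ldots,\bt_n)$. The substitution $\bx_i=T_i\bt_i$ turns any approximation of $f$ of the form \eqref{eq:janossy} into an indexed approximation of $g$, with the same $M$ and no larger error.
\end{proof}

\section{Main Results}

We first state the bounds and derive the corollaries. The main theorem is proved in Subsection~\ref{sec:proof} and its extension in Subsection~\ref{sec:long}.

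\subsection{Statement of the lower bounds}

Throughout, $d\ge1$ and $1\le k<n$.

\begin{theorem}[Indexed lower bound; Theorem 1 of \cite{sns}]\label{thm:main}
Let $N=d(n-k)$ and $s=\lceil (N+1)^{1/k}\rceil$. Then
\[
    \mind(d,n,k)\ge\left\lceil\frac{N}{s^k-(s-1)^k}\right\rceil .
\]
\end{theorem}

\begin{corollary}[Janossy pooling and Deep Sets \cite{sns}]
The same bound holds for $\muniv(d,n,k)$. In particular,
\[
    \muniv(d,n,k)\ge\frac{(d(n-k))^{1/k}}{k\,2^{k-1}}
    \qquad\text{and}\qquad
    \muniv(d,n,1)\ge d(n-1).
\]
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:reduction}. Since $(s-1)^k\le N$, we have $s\le 2N^{1/k}$, and so $s^k-(s-1)^k\le ks^{k-1}\le k2^{k-1}N^{1-1/k}$.
\end{proof}

Theorem~\ref{thm:main} is an instance, with $m=k$, of the following bound.

\begin{theorem}[Longer addresses]\label{thm:long}
For all integers $1\le m<n$ and $s\ge2$,
\[
    \mind(d,n,k)\ge\frac{\min\{s^m,\ d(n-m)\}}{\sum_{i=0}^{k-1}\binom mi(s-1)^i}.
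\]
\end{theorem}

\begin{corollary}[Nearly linear growth]\label{cor:linear}
Let $m=\lceil\log_2 nd\rceil$. If $n\ge 2m$, then
\[
    \muniv(d,n,k)\ge\frac{nd}{2(m+1)^{k-1}}.
\]
\end{corollary}

\begin{proof}
Use Lemma~\ref{lem:reduction} and Theorem~\ref{thm:long} with $s=2$. The numerator is $d(n-m)\ge nd/2$, and the denominator is $\sum_{i<k}\binom mi\le\sum_{i<k}m^i\le(m+1)^{k-1}$.
\end{proof}

For pairwise pooling of $1024$ points in $\R^3$, for example, Theorem~\ref{thm:main} gives $M\ge28$, while Theorem~\ref{thm:long} with $m=12$ and $s=2$ gives $M\ge234$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Put $R=s^k-(s-1)^k$ and suppose that $MR<N$. Write an input as $(\ba,\bz)$, where the \emph{address} $\ba\in K^k$ consists of the first $k$ points, and the \emph{data} $\bz\in[0,1]^N$ lists the coordinates of the remaining points.

\paragraph{The target.}
Let $G=\{1/s,2/s,\ldots,1\}$, viewed as a subset of the first coordinate axis of $K$. Since $s^k\ge N$, we can pick distinct addresses $\ba^{(1)},\ldots,\ba^{(N)}\in G^k$. Fix a continuous $g:K^n\to[0,1]$ with
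\begin{equation}\label{eq:target}
    g(\ba^{(j)},\bz)=z_j\qquad\text{for all $j$ and $\bz$},
\end{equation}
for instance $g(\ba,\bz)=\sum_j z_j\max\{0,\,1-2s\|\ba-\ba^{(j)}\|_\infty\}$.

\paragraph{The count.}
Of the $s^k$ monomials $a_1^{e_1}\cdots a_k^{e_k}$ with $0\le e_i<s$, exactly $R$ omit at least one variable. Let $V$ be the space of functions on $G^k$ spanned by these $R$ monomials. A real function on $G^k$ that ignores one variable lies in $V$, by Lagrange interpolation in the other variables.

Now take any latent map \eqref{eq:indexed} and split it as
\[
    \Phi(\ba,\bz)=P(\ba)+Q(\ba,\bz),
\]
where $P$ collects the summands whose indices are all at most $k$. A summand of $Q$ spends at least one of its $k$ arguments on a data point, so it ignores one of the $k$ address points. Hence, for each $\bz$, all $M$ components of
\[
    E(\bz)=Q(\,\cdot\,,\bz)\big|_{G^k}
\]
lie in $V$. Thus $E$ is a continuous map from $[0,1]^N$ to $V^M$, a space of dimension at most $MR<N$.

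\paragraph{The collision.}
Lemma~\ref{lem:faces} gives $\bz$, $\bz'$ and $j$ with $E(\bz)=E(\bz')$ and $|z_j-z_j'|=1$. Evaluating at $\ba^{(j)}$ and adding $P(\ba^{(j)})$, we get
\[
    \Phi(\ba^{(j)},\bz)=\Phi(\ba^{(j)},\bz').
\]
By \eqref{eq:target}, the values of $g$ at these two inputs differ by $1$. Therefore $\|g-\rho\circ\Phi\|_\infty\ge1/2$ for every $\Phi$ and every $\rho$. Density thus requires $M\ge N/R$, and $M$ is an integer. \qed

\subsection{Proof of Theorem~\ref{thm:long}}\label{sec:long}

Let $N$ and $R$ now denote the numerator and the denominator of the claimed bound, and suppose that $MR<N$. Take the first $m$ points as the address, and take $N$ of the remaining $d(n-m)$ coordinates as $\bz$. Since $s^m\ge N$, there are $N$ distinct addresses in $G^m$, and the same formula defines $g$. It suffices to consider inputs whose unused coordinates are zero.

Split $\Phi=P+Q$, where $P$ collects the summands whose indices are all at most $m$. A summand of $Q$ involves at most $k-1$ address points. For fixed $\bz$, interpolation therefore writes each of its components on $G^m$ as a combination of monomials $a_1^{e_1}\cdots a_m^{e_m}$, $0\le e_i<s$, with at most $k-1$ nonzero exponents. There are $\sum_{i<k}\binom mi(s-1)^i=R$ such monomials. So $E(\bz)=Q(\,\cdot\,,\bz)|_{G^m}$ takes values in a space of dimension at most $MR<N$. The collision step applies word for word and gives $\|g-\rho\circ\Phi\|_\infty\ge1/2$. \qed

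\section{Conclusion}

The lower bound of Syed, Nambiar and Siegel comes from a comparison of two dimensions. Across all addresses, the data reaches the decoder through only $MR$ coefficients, and these must approximately determine $N$ coordinates. When $MR<N$, no network approximates the addressing function better than the constant $1/2$ does, even with a discontinuous decoder.

For fixed $k$ and $n\ge2\lceil\log_2 nd\rceil$, Corollary~\ref{cor:linear} and the upper bound from \cite{dym} determine $\muniv(d,n,k)$ to within a factor $O_k((\log nd)^{k-1})$. We do not know whether this factor can be removed. The argument also leaves a polynomial gap when $k>1$, $n$ is fixed and $d\to\infty$, since there are then too few points to form a long address.

\appendix

\section{Proof of Lemma~\ref{lem:faces} without Borsuk--Ulam}

Nothing above depends on this appendix. Our argument never needs the colliding points to be antipodal, so Stokes' theorem on the cube can replace the Borsuk--Ulam theorem. The computation is of the kind used in analytic proofs of Brouwer's fixed point theorem; see, for example, \cite{kulpa}.

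\begin{proof}
Suppose that the lemma fails for $E:[0,1]^N\to\R^r$, where $r<N$. Then for each $j$, the images of the faces $\{z_j=0\}$ and $\{z_j=1\}$ are disjoint compact sets. This persists under small uniform perturbations, so we may assume that $E$ is a polynomial map. Choose a smooth $\theta_j:\R^r\to\R$ equal to $0$ on the first image and to $1$ on the second, and put $F_j=\theta_j\circ E$. Then $F_j=z_j$ on both faces. For $0\le j\le N$, let
\[
    \omega_j=dz_1\wedge\cdots\wedge dz_j\wedge dF_{j+1}\wedge\cdots\wedge dF_N .
\]
Since $(F_1,\ldots,F_N)$ factors smoothly through $\R^r$, we have $\omega_0=0$. For $j\ge1$, we have $\omega_{j-1}-\omega_j=(-1)^{j-1}d\eta_j$, where
\[
    \eta_j=(F_j-z_j)\,dz_1\wedge\cdots\wedge dz_{j-1}\wedge dF_{j+1}\wedge\cdots\wedge dF_N .
\]
The form $\eta_j$ restricts to zero on every face $\{z_i=0\}$ or $\{z_i=1\}$. The vanishing factor is $dz_i$ if $i<j$, is $F_j-z_j$ if $i=j$, and is $dF_i$ if $i>j$. By Stokes' theorem, all the $\omega_j$ have the same integral over the cube. But $\int\omega_0=0$ and $\int\omega_N=1$, a contradiction.
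\end{proof}

\end{document}
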